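\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,thm-restate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}

\begin{document}

\title{When Is Timestep Conditioning Redundant?\\ An Exact Criterion and Sharp Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hiding the timestep from a diffusion model raises its optimal noise-prediction risk. Ch\'avez proved that the increase per coordinate vanishes as the dimension $d$ grows, provided that the data energy concentrates and the schedule is fixed, finite and injective. We replace these conditions by a necessary and sufficient one. For arbitrary data and schedules subject only to tightness, the normalized gap vanishes if and only if the noise scale can be estimated consistently. The proof shows that a single time-independent vector field, multiplied by the noise standard deviation, is nearly optimal at every noise level, even when that level cannot be estimated. For data in a thin shell, we also determine the worst-case order of the normalized gap. It is $d^{-1/2}$ over arbitrary schedules. For bounded data it is $d^{-1}$ over continuous or sufficiently fine regular schedules, and at most $d^{-1+o(1)}$ over regular schedules with any number of steps.
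\end{abstract}

\section{Introduction}

Diffusion models~\cite{sohl,ho} generate data by repeatedly applying a network that predicts the noise in a corrupted sample. The network is normally told the timestep, yet many models remain competitive when this input is removed~\cite{sun}.

Ch\'avez~\cite{chavez} studied this phenomenon for optimal predictors. If the energy per coordinate of the clean data converges to a constant other than one, the norm of a corrupted sample identifies its timestep within a fixed finite schedule. The normalized risk gap between time-agnostic and time-dependent prediction then tends to zero. This argument needs the timestep to be recovered \emph{exactly}, so it does not extend to continuous schedules. That paper suggests posterior concentration as a more natural condition, and leaves open whether energy concentration can be relaxed.

The difficulty with approximate recovery is that the optimal predictor can change abruptly with the noise level. We overcome it without any smoothness or geometric assumption on the data. This gives an exact criterion for redundancy, as well as sharp rates that are uniform over schedules.

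\section{Background}

The forward process of a DDPM~\cite{ho} is $\mathbf{x}_t=\sqrt{\bar\alpha_t}\,\mathbf{x}_0+\sqrt{1-\bar\alpha_t}\,\epsilon$, which we abbreviate as
\[
Z=\sqrt{\alpha}\,X+\sigma\epsilon,\qquad \sigma=\sqrt{1-\alpha},\qquad \epsilon\sim\mathcal N(0,I_d).
\]
The variables $X$, $\epsilon$ and $\alpha=\bar\alpha_t$ are independent. A \emph{schedule} is any law of $\alpha$ on $(0,1)$, and it may depend on $d$. Since $t$ affects $(\epsilon,Z)$ only through $\alpha$, conditioning on $t$ or on $\alpha$ gives the same predictor.

We write $\E_\alpha$ for expectation at a fixed level $\alpha$, and $p_\alpha$ for the density of $Z$ at that level. The Euclidean norm is $|\cdot|$, and $\|Y\|_r=(\E|Y|^r)^{1/r}$. By Tweedie's formula, the optimal time-dependent predictor is
\[
\eta_\alpha(z)=\E_\alpha[\epsilon\mid Z=z]=-\sigma s_\alpha(z),\qquad s_\alpha=\nabla\log p_\alpha .
\]
The optimal time-agnostic predictor is $\bar\eta(Z)=\E[\epsilon\mid Z]$. Their mean squared errors $R_{TD}^{(d)}$ and $R_{TA}^{(d)}$ differ by
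\begin{equation}\label{eq:gap}
G_d:=R_{TA}^{(d)}-R_{TD}^{(d)}=\E|\eta_\alpha(Z)-\bar\eta(Z)|^2=\min_g\E|\eta_\alpha(Z)-g(Z)|^2 .
\end{equation}

\section{The Value of the Timestep in the Loss Function}

We proceed in three steps. We first show that the timestep matters only through a scalar factor in the output. We then characterize when this factor is dispensable too. Last, we determine how fast the gap closes. The proofs are in Appendix~\ref{app}.

\subsection{Redundancy up to a Scalar Factor}

Fix $b\in[1/2,1)$ and define
\begin{equation}\label{eq:f}
q=\frac1b\int_0^b p_\alpha\,d\alpha,\qquad f=-\nabla\log q,\qquad D(\alpha)=\E_\alpha|\eta_\alpha(Z)-\sigma f(Z)|^2 .
\end{equation}
The field $f$ depends on neither the timestep nor the schedule. The quantity $D(\alpha)$ is the excess risk of $\sigma f$ at level $\alpha$.

\begin{restatable}{theorem}{gainthm}\label{thm:gain}
Let $M\ge2$ and $\E|X|^2\le Md$. For every $\alpha\in(0,b]$,
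\[
D(\alpha)\le\sqrt{Md}\,\Big(\log\frac{\sqrt{Md}}{1-\alpha}+10\Big).
\]
\end{restatable}

The proof bounds $D(\alpha)$, up to an additive constant, by a covariance between $\log(p_\alpha/q)(Z)$ and a quadratic function of the noise. The first factor has size $O(\log d)$, and the second has size $O(\sqrt d)$.

\subsection{A Necessary and Sufficient Condition}

Let $V_d=\inf_{\hat\alpha}\E|\hat\alpha(Z)-\alpha|$, with the infimum over all estimators. Thus $V_d\to0$ means that the noise scale can be estimated consistently, or equivalently that its posterior concentrates.

\begin{restatable}{theorem}{iffthm}\label{thm:iff}
Consider any sequence of data distributions and schedules for which $|X|^2/d$ and $1/(1-\alpha)$ are bounded in probability. Then
\[
\boxed{\ \frac{R_{TA}^{(d)}-R_{TD}^{(d)}}{d}\to0\quad\Longleftrightarrow\quad V_d\to0 .\ }
\]
If $\E|X|^2\le Md$ with $M\ge2$, then for every $d$, every schedule and every $b\in[1/2,1)$,
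\begin{align}
\frac{G_d}{d}&\le\frac{3V_d}{1-b}+\frac{3(2+D_b)}{d}+4\,\Prob(\alpha>b),\label{eq:up}\\
V_d&\le2\sqrt{M/d}\,\big(1+\sqrt{G_d}\big),\label{eq:down}
\end{align}
where $D_b$ is the bound of Theorem~\ref{thm:gain} at $\alpha=b$.
\end{restatable}

The limit in \cite[Theorem~3]{chavez} is a special case, since the assumptions made there give tightness and $V_d\to0$. Theorem~\ref{thm:iff} also covers schedules that are continuous, non-injective or dependent on $d$, and data whose energy does not concentrate.

\subsection{Sharp Rates under Energy Concentration}

We now assume that the data lie in a thin shell:
\begin{equation}\label{eq:shell}
\E\big(|X|^2/d-C\big)^2\le\kappa/d,\qquad C\ge0,\quad C\ne1 .
\end{equation}
Fix $\beta\in(0,1/4]$, $B\ge1$ and $\gamma>0$, and let $J=[\beta,1-\beta]$. A schedule is \emph{regular with $T$ steps} if it is uniform on $T$ points of $J$ at mutual distance at least $1/(BT)$. It is regular with $T=\infty$ if it is supported on $J$ and has a density bounded by $B$.

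\begin{restatable}{theorem}{ratethm}\label{thm:rate}
Assume \eqref{eq:shell}.
\begin{enumerate}
\item[(a)] Every schedule on $(0,1-\beta]$ satisfies $G_d/d\le Kd^{-1/2}$. In fact, one time-agnostic predictor has excess risk at most $K\sqrt d$ at all these levels simultaneously.
\end{enumerate}
Assume also that $|X|^2\le Md$ almost surely and that the schedule is regular.
\begin{enumerate}
\item[(b)] If $d^{1/2+\gamma}\le T\le\infty$, then $G_d/d\le Kd^{-1}$.
\item[(c)] For every $T$, we have $G_d/d\le Kd^{-1+3\gamma}$.
\end{enumerate}
The constant $K$ depends only on $\beta$ and on upper bounds for $C$, $\kappa$ and $1/|C-1|$. In (b) and (c) it also depends on $M$, $B$ and $\gamma$.
\end{restatable}

For comparison, the bound of~\cite{chavez} together with \eqref{eq:shell} and Chebyshev's inequality gives $G_d/d=O(T/\sqrt d)$ for regular schedules. That estimate is uninformative once $T$ reaches order $\sqrt d$.

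The orders in (a) and (b) are attained, even by data with bounded coordinates and exactly constant energy.

\begin{restatable}{theorem}{lowerthm}\label{thm:lower}
Fix $C>0$. There is $c>0$, depending only on $C,\beta,B,\gamma$, such that the following hold for all large $d$.
\begin{enumerate}
\item[(a)] Some distribution on $\{\pm\sqrt C\}^d$ and some uniform two-step schedule, with levels $1/2+O(d^{-1/2})$, have $G_d/d\ge c\,d^{-1/2}$. For every field $\tilde f$, the predictor $\sigma\tilde f$ has excess risk at least $c\sqrt d$ at one of the two levels.
\item[(b)] If $X=(\sqrt C,\dots,\sqrt C)$, every regular schedule with $T\ge d^{1/2+\gamma}$ has $G_d/d\ge c\,d^{-1}$.
\end{enumerate}
\end{restatable}

In (a), the data form a random code, and both levels lie near its decoding threshold. This example also shows that the dependence on $d$ in Theorem~\ref{thm:gain} is optimal up to the logarithm.

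\section{Conditions on the Data Distribution}

\subsection{Bounded, weakly dependent coordinates}

Section~4.1 of~\cite{chavez} assumes bounded coordinates and $\sum_{i<j}|\operatorname{Cov}(X_i^2,X_j^2)|=O(d)$. Then $|X|^2=O(d)$ and $\operatorname{Var}|X|^2=O(d)$. If $C_d=\E|X|^2/d$ tends to a limit other than one, \eqref{eq:shell} holds with $C=C_d$ for large $d$. All of Theorem~\ref{thm:rate} therefore applies to this class.

\subsection{Data whose energy does not concentrate}

\begin{restatable}{corollary}{datacor}\label{cor}
Under the tightness assumptions of Theorem~\ref{thm:iff}, either condition below implies $G_d/d\to0$.
\begin{enumerate}
\item[(i)] There are deterministic orthogonal projections $P$ of rank $m\to\infty$ such that $|PX|^2/m\to C\neq1$ in probability.
\item[(ii)] There are deterministic unions $\mathcal U$ of $e^{o(d)}$ linear subspaces, of maximal dimension $o(d)$, such that $\operatorname{dist}(X,\mathcal U)/\sqrt d\to0$ in probability.
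\end{enumerate}
\end{restatable}

Condition (i) with $C=0$ describes images with little energy in a growing set of high frequencies. It is preserved by bounded random changes of contrast and brightness, after restricting $P$ to directions orthogonal to the constant image. Condition (ii) includes $o(d)$-sparse signals and datasets of size $e^{o(d)}$.

Without such structure, random contrast can make the timestep necessary. Draw $v$ uniformly from $\{1/2,3/4\}$, let $X\sim\mathcal N(0,vI_d)$ given $v$, and let $\alpha$ be uniform on $\{1/4,1/2\}$. The pairs $(v,\alpha)=(1/2,1/4)$ and $(3/4,1/2)$ give the same law of $Z$. Hence $V_d\ge1/16$, and \eqref{eq:down} gives $\liminf G_d/d>0$.

\section{Related Work}

The question, the risk gap and the energy estimator that we use come from~\cite{chavez}. Sun et al.~\cite{sun} give an approximate calculation for a single data point in flow matching, and find an unnormalized gap of constant order. Helbling et al.~\cite{helbling} prove a relative gap of $O(1/(d-k))$ for flow matching with Gaussian data whose covariance has $k$ spikes. Theorem~\ref{thm:rate}(b) obtains the corresponding order for noise prediction with every bounded thin-shell law. Theorem~\ref{thm:lower}(a) shows that this order fails for general schedules.

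Kadkhodaie et al.~\cite{kadkhodaie} analyze blind prediction of the clean signal and blind sampling for data of covering complexity $k$. The cost of blindness in their bound scales as $k^3/d+k^5/d^2$. Shen~\cite{shen} determines minimax rates for estimating the noise level under covering and log-concavity assumptions, including consistency for $k=o(d)$. That work uses Gaussian scale mixtures to mask the noise level, as our last example does. It also records a two-point bound on the excess risk, and points out that its estimation bounds do not imply denoising lower bounds. Theorem~\ref{thm:iff} connects estimation and noise prediction in both directions. The estimators behind Corollary~\ref{cor} adapt ideas of~\cite{helbling,kadkhodaie}.

The field $f$ is the gradient of a marginal energy in the sense of Sahraee-Ardakan et al.~\cite{sahraee}, who relate it to blind models in regimes where the noise posterior concentrates. Theorem~\ref{thm:gain} needs no such concentration.

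Our proofs use several classical tools: entropy dissipation along the Ornstein--Uhlenbeck flow~\cite{bgl}, local lower bounds for Bayes mixtures~\cite{clarke}, random coding~\cite{shannon} and soft covering~\cite{hayashi,cuff}. The abrupt change in the denoising error of a random code at its threshold is studied in~\cite{merhav}.

\section{Discussion}

Theorem~\ref{thm:gain} identifies what a time-agnostic predictor loses. Suppose that $\alpha\le b$. Applying the $L^2$ contraction $Y\mapsto Y-\E[Y\mid Z]$ to $\eta_\alpha-\sigma f$ gives
\[
\Big|\sqrt{G_d}-\sqrt{\E\big[\operatorname{Var}(\sigma\mid Z)\,|f(Z)|^2\big]}\,\Big|\le\sqrt{D_b}=o(\sqrt d).
\]
A gap of order $d$ is thus caused entirely by uncertainty about the scalar $\sigma$. Multiplying the output of a time-independent model by $\sqrt{1-\bar\alpha_t}$ removes it at the population level.

Our rates are sharp as worst cases over data and schedules. For a particular distribution and a fixed finite schedule, the gap can be much smaller.

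\section{Conclusion}

Under tightness alone, timestep conditioning is asymptotically redundant for noise prediction exactly when the noise scale is consistently estimable. For bounded thin-shell data, the worst-case normalized gap has order $d^{-1/2}$ over general schedules and $d^{-1}$ over fine regular ones.

\section*{Limitations and Open Problems}

This paper is theoretical. It concerns optimal predictors, and makes no claim about trained networks or sample quality. We have not settled:
\begin{itemize}
\item whether a different field removes the logarithm in Theorem~\ref{thm:gain};
\item whether the factor $d^{3\gamma}$ can be removed from Theorem~\ref{thm:rate}(c);
\item the exact criterion for other targets, such as the clean sample.
\end{itemize}

\appendix
\section{Proofs}\label{app}

Let $\varphi_\alpha(z\mid x)$ be the density of $\mathcal N(\sqrt\alpha\,x,\sigma^2I_d)$. Constants $K$ and $c$ may change from line to line, but do not depend on $d$ or $T$. We use the inequality $\log(1+y^2)\le y$ for $y\ge0$, and the following consequence of Markov's inequality:
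\begin{equation}\label{eq:exp}
\E e^Y\le1\quad\Longrightarrow\quad\|Y_+\|_2\le\sqrt2 .
\end{equation}

\subsection{Redundancy up to a scalar factor}

\begin{lemma}\label{lem:L}
Let $\E|X|^2\le Md$ with $M\ge2$. Fix $\alpha\in(0,b]$, and set $L=\log(p_\alpha/q)(Z)$ and $c_\alpha=\log\big(\sqrt{Md}/(\alpha\sigma^2)\big)$. At level $\alpha$:
\begin{enumerate}
\item[(i)] $\|(L-c_\alpha)_+\|_2\le5$ and $\|L\|_2\le c_\alpha+7$.
\item[(ii)] If an estimator satisfies $\E_{\alpha'}(\hat\alpha-\alpha')^2\le\delta^2$ for all $\alpha'\in(0,b]$, then $\|(\log\frac1{16\pi\delta}-L)_+\|_2\le3$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $q(z\mid x)=b^{-1}\int_0^b\varphi_{\alpha'}(z\mid x)\,d\alpha'$ and $L^X=\log\big(\varphi_\alpha(Z\mid X)/q(Z\mid X)\big)$. The average of $q(z\mid x)$ over the data law is $q(z)$, so $\E_\alpha e^{L-L^X}=1$.

To bound $L^X$, let $h=(d+|X|^2)^{-1/2}$ and $\alpha_u=\alpha-u\alpha\sigma^2$ for $0\le u\le h$. Set $y=u\alpha$ and $v=(\sqrt\alpha-\sqrt{\alpha_u})X/\sigma$. Then $y\le d^{-1/2}$, $|v|\le u|X|\le1$, $1-\alpha_u=\sigma^2(1+y)$ and $Z-\sqrt{\alpha_u}X=\sigma(\epsilon+v)$. Therefore
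\[
\log\frac{\varphi_\alpha(Z\mid X)}{\varphi_{\alpha_u}(Z\mid X)}
=\frac d2\Big(\log(1+y)-\frac y{1+y}\Big)+\frac{2\langle\epsilon,v\rangle+|v|^2-y(|\epsilon|^2-d)}{2(1+y)} .
\]
The first term is at most $dy^2/4\le1/4$. Uniformly in $u$, the expression is thus at most
\[
U=\frac34+\big|\langle\epsilon,X/|X|\rangle\big|+\frac{\big||\epsilon|^2-d\big|}{2\sqrt d},\qquad\|U\|_2\le\frac52,
\]
with $X/|X|=0$ when $X=0$. Integrating over the levels $\alpha_u$ gives $q(Z\mid X)\ge h\alpha\sigma^2e^{-U}\varphi_\alpha(Z\mid X)$. Since $\log(1/h)\le\log\sqrt{Md}+|X|/(2\sqrt{Md})$,
\[
L-c_\alpha\le(L-L^X)+U+|X|/(2\sqrt{Md}).
\]
By \eqref{eq:exp}, $\|(L-c_\alpha)_+\|_2\le\sqrt2+3\le5$. Also $\E_\alpha e^{-L}=1$, so $\|(-L)_+\|_2\le\sqrt2$. This proves (i).

(ii) Let $\psi=(1+(\hat\alpha-\alpha)^2/\delta^2)^{-1}$, so that $\E_\alpha[1/\psi]\le2$. The inequality $1+(x+y)^2\le2(1+x^2)(1+y^2)$ gives
\[
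\E_{\alpha'}\psi\le\frac4{1+(\alpha-\alpha')^2/\delta^2},\qquad\text{hence}\qquad\int\psi q\le\frac{4\pi\delta}b\le8\pi\delta .
\]
By Cauchy--Schwarz, $(\E_\alpha e^{-L/2})^2\le\E_\alpha[1/\psi]\int\psi q\le16\pi\delta$. Apply \eqref{eq:exp} to $Y=\frac12(\log\frac1{16\pi\delta}-L)$.
\end{proof}

\gainthm*

\begin{proof}
Let $\A u=\Delta u+\operatorname{div}(zu)$. The Fokker--Planck equation of the Ornstein--Uhlenbeck process reads $\A p_\alpha=-2\alpha\,\partial_\alpha p_\alpha$. The densities $p_\alpha$ and their spatial derivatives of each order are bounded uniformly in $\alpha\le b$. Hence $q$ is smooth and positive, and integration by parts in $\alpha$ gives
\begin{equation}\label{eq:super}
\A q=2q-2p_b\le2q .
\end{equation}

For any smooth positive $p$ and $q$, put $\ell=\log(p/q)$ and $j_p=\nabla p+zp$. Since $\nabla\ell=j_p/p-j_q/q$, we have $p|\nabla\ell|^2=\langle j_p,\nabla\ell\rangle-\langle j_q,\nabla(p/q)\rangle$. Equivalently,
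\begin{equation}\label{eq:identity}
p|\nabla\ell|^2=-\ell\,\A p+\frac pq\,\A q+\operatorname{div}\big((\ell-1)j_p+p\nabla\ell\big).
\end{equation}

Take $p=p_\alpha$ and $q$ as in \eqref{eq:f}. Direct differentiation gives
\[
S:=2\alpha\sigma^2(\partial_\alpha\log\varphi_\alpha)(Z\mid X)=\sqrt\alpha\,\sigma\langle X,\epsilon\rangle-\alpha(|\epsilon|^2-d).
\]
Thus $\E_\alpha S=0$, $\E_\alpha S^2\le\alpha Md$, and $-\sigma^2(\A p/p)(Z)=\E_\alpha[S\mid Z]$. In particular $\A p/p\in L^2(p)$. We also have $j_p/p=z-\eta_\alpha/\sigma\in L^2(p)$, and $\ell\in L^2(p)$ by Lemma~\ref{lem:L}.

Choose a smooth compactly supported $\chi$ with $0\le\chi\le1$, $|\nabla\chi|\le1/R$, and $\chi=1$ on the ball of radius $R$. Integrate \eqref{eq:identity} against $\chi^2$ and use \eqref{eq:super}. With $A_R=\int\chi^2p|\nabla\ell|^2$, this yields
\[
A_R\le-\int\chi^2\ell\,\A p+2+\frac2R\Big(\int|\ell-1|\,|j_p|+\sqrt{A_R}\Big).
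\]
Let $R\to\infty$. Since $\eta_\alpha-\sigma f=-\sigma\nabla\ell$, we obtain
\begin{equation}\label{eq:key}
0\le\frac{D(\alpha)}{\sigma^2}\le2+2\alpha\int\ell\,\partial_\alpha p_\alpha=2+\frac{\E_\alpha[SL]}{\sigma^2}.
\end{equation}
As $S$ is centered, for every real $a$,
\begin{equation}\label{eq:cov}
D(\alpha)\le2+\sqrt{\alpha Md}\,\|L-a\|_2 .
\end{equation}
Take $a=0$, apply Lemma~\ref{lem:L}(i), and use $\sqrt\alpha\log(1/\alpha)\le1$ and $2\le2\sqrt{Md}$.
\end{proof}

\subsection{The criterion}

Let $\Pi$ be the Euclidean projection onto the ball of radius $\sqrt d$ centered at the origin.

\begin{lemma}\label{lem:clip}
For a field $\tilde f$ and an estimator $\hat\alpha$ with values in $[0,1]$, let $g=\Pi(\sqrt{1-\hat\alpha}\,\tilde f)$. At every level $\alpha$,
\[
\|\eta_\alpha-g\|_2\le\sqrt2+\|\eta_\alpha-\sigma\tilde f\|_2+\sqrt d\,\big\|\min\{1,|\hat\alpha-\alpha|/\sigma^2\}\big\|_2 .
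\]
\end{lemma}

\begin{proof}
By Jensen's inequality, any conditional expectation $\eta$ of $\epsilon$ satisfies
\begin{equation}\label{eq:clip}
\E|\eta-\Pi\eta|^2\le\E(|\epsilon|-\sqrt d)_+^2\le\E(|\epsilon|^2-d)^2/d=2 .
\end{equation}
Next, $|\Pi\eta_\alpha-\Pi(\sigma\tilde f)|\le|\eta_\alpha-\sigma\tilde f|$. Finally, let $\hat\sigma=\sqrt{1-\hat\alpha}$. The function $u\mapsto\min\{u|\tilde f|,\sqrt d\}$ is increasing, concave and zero at the origin, so
\[
|\Pi(\sigma\tilde f)-\Pi(\hat\sigma\tilde f)|\le\sqrt d\,\frac{|\sigma-\hat\sigma|}{\max\{\sigma,\hat\sigma\}}\le\sqrt d\,\min\Big\{1,\frac{|\hat\alpha-\alpha|}{\sigma^2}\Big\}.
\]
The triangle inequality combines the three estimates.
\end{proof}

\iffthm*

\begin{proof}
\emph{Sufficiency.} First suppose that $\E|X|^2\le Md$. Lemma~\ref{lem:clip} with $\tilde f=f$ and Theorem~\ref{thm:gain} give, for $\alpha\le b$,
\[
\E_\alpha|\eta_\alpha-g|^2\le3(2+D_b)+\frac{3d}{1-b}\,\E_\alpha|\hat\alpha-\alpha| .
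\]
For $\alpha>b$ the left side is at most $4d$. Averaging over $\alpha$, using \eqref{eq:gap} and optimizing over $\hat\alpha$ proves \eqref{eq:up}.

In general, replace $X$ by $X\mathbf 1\{|X|^2\le Md\}$ and mark the resulting quantities with a prime. The two models differ on an event of probability $r=\Prob(|X|^2>Md)$ that is independent of $\epsilon$. Hence $V_d'\le V_d+r$, and the risk of any predictor bounded by $\sqrt d$ changes by at most $4dr$. By \eqref{eq:clip}, restricting to such predictors raises each optimal risk by at most $2$. Therefore $G_d\le G_d'+8dr+4$. If $V_d\to0$, then \eqref{eq:up} gives
\[
\limsup_d\frac{G_d}d\le\Big(8+\frac3{1-b}\Big)\limsup_d\Prob(|X|^2>Md)+4\limsup_d\Prob(\alpha>b).
\]
Let $M\to\infty$ and then $b\to1$.

\emph{Necessity.} Define $\hat\sigma=\langle Z,\bar\eta(Z)\rangle/d$ and
\[
W=\langle Z,\epsilon\rangle-\sigma d=\sqrt\alpha\langle X,\epsilon\rangle+\sigma(|\epsilon|^2-d).
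\]
Then
\begin{equation}\label{eq:sigmahat}
\hat\sigma-\sigma=\frac{\langle Z,\bar\eta-\eta_\alpha\rangle}d+\frac{\E[W\mid Z,\alpha]}d .
\end{equation}
Suppose that $G_d/d\to0$. Since $|Z|/\sqrt d$ is bounded in probability, the first term tends to zero in probability. For the second, note that $W/d\to0$ in probability, and that $d^{-1}W\mathbf 1\{|Z|\le R\sqrt d\}$ is bounded in $L^2$ for each $R$. The latter variable therefore tends to zero in $L^1$, and so does its conditional expectation given $(Z,\alpha)$. Letting $R\to\infty$ shows that $\hat\sigma-\sigma\to0$ in probability. Clip $\hat\sigma$ to $[0,1]$ and put $\hat\alpha=1-\hat\sigma^2$. Then $|\hat\alpha-\alpha|\le\min\{1,2|\hat\sigma-\sigma|\}$, so $V_d\to0$.

If $\E|X|^2\le Md$, then $\E|Z|^2\le Md$ and $\E W^2\le Md$. Cauchy--Schwarz in \eqref{eq:sigmahat} gives \eqref{eq:down}.
\end{proof}

\datacor*

\begin{proof}
By Theorem~\ref{thm:iff}, it suffices to exhibit consistent estimators. For (i), apply the expansion
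\begin{equation}\label{eq:energy}
\frac{|Z|^2}d-1-\alpha(C-1)=\alpha\Big(\frac{|X|^2}d-C\Big)+\frac{2\sqrt\alpha\,\sigma\langle X,\epsilon\rangle}d+\sigma^2\Big(\frac{|\epsilon|^2}d-1\Big)
\end{equation}
to $PZ$ in dimension $m$. All three terms tend to zero in probability, so $(|PZ|^2/m-1)/(C-1)$ is consistent for $\alpha$.

For (ii), let $P_i$ project onto the span of $X$ and the $i$th subspace. Conditionally on $X$, Gaussian concentration and a union bound give $\max_i|P_i\epsilon|/\sqrt d\to0$ in probability. Moreover,
\[
\sigma\big(|\epsilon|-\max_i|P_i\epsilon|\big)\le\operatorname{dist}(Z,\mathcal U)\le\sigma|\epsilon|+\operatorname{dist}(X,\mathcal U).
\]
Thus $\operatorname{dist}(Z,\mathcal U)/\sqrt d$ is consistent for $\sigma$.
\end{proof}

\subsection{Upper bounds on the rate}

In the next three lemmas, $|X|^2\le Md$ almost surely and all levels lie in $J$. For fixed $d$, the densities then have Gaussian upper and lower bounds, and the ratios of their derivatives to themselves grow at most polynomially in $z$. This justifies differentiating under the integrals and discarding integrals of divergences.

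\begin{lemma}\label{lem:der}
Let $\lambda_n=\partial_\alpha^np_\alpha/p_\alpha$. For $n,r\ge1$, we have $\|\lambda_n(Z)\|_r\le K_{n,r}\,d^{n/2}$ at level $\alpha$.
\end{lemma}

\begin{proof}
The formula for $S$ gives $\|\partial_\alpha\log\varphi_\alpha\|_r\le K\sqrt d$. For $j\ge2$, the derivative $\partial_\alpha^j\log\varphi_\alpha$ is a combination of $d$, $|Z|^2$, $\langle Z,X\rangle$ and $|X|^2$ with bounded coefficients. Its $L^r$ norm is at most $Kd\le Kd^{j/2}$. Now $\partial_\alpha^n\varphi_\alpha/\varphi_\alpha$ is a combination of products of these derivatives whose orders sum to $n$, and its conditional expectation given $Z$ is $\lambda_n(Z)$. Apply H\"older's and Jensen's inequalities.
\end{proof}

\begin{lemma}\label{lem:box}
If $F\ge0$ is smooth on an interval or square $Q$ of side $w$, then for $n\ge1$,
\[
\sup_QF\le K_n\Big(\frac1{|Q|}\int_QF+w^n\max_{|j|=n}\sup_Q|\partial^jF|\Big).
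\]
\end{lemma}

\begin{proof}
The Taylor polynomial of degree $n-1$ approximates $F$ uniformly on $Q$, with error bounded by a multiple of the second term. For polynomials of this degree, the supremum norm is at most a constant times the mean absolute value, by rescaling and equivalence of norms.
\end{proof}

For two levels, define
\[
\Phi(u,v)=\frac u2\log\Big(1+\frac vu\Big)+\frac v2\log\Big(1+\frac uv\Big),\qquad H(\alpha,\alpha')=\int\Phi(p_\alpha,p_{\alpha'}),
\]
\[
F(\alpha,\alpha')=\frac14\int\frac{p_\alpha p_{\alpha'}}{p_\alpha+p_{\alpha'}}\,|s_\alpha-s_{\alpha'}|^2 .
\]
If a fair bit selects one of the two levels, $H$ is its conditional entropy given $Z$. For the uniform schedule on $\alpha_1,\dots,\alpha_T$, the pairwise formula for a variance gives
\begin{equation}\label{eq:pairs}
\begin{aligned}
\Gamma:=\E\big|s_\alpha(Z)-\E[s_\alpha(Z)\mid Z]\big|^2
&=\frac1T\sum_{i<j}\int\frac{p_{\alpha_i}p_{\alpha_j}}{\sum_kp_{\alpha_k}}\,|s_{\alpha_i}-s_{\alpha_j}|^2\\
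&\le\frac4T\sum_{i<j}F(\alpha_i,\alpha_j),
\end{aligned}
\end{equation}
with equality when $T=2$.

\begin{lemma}\label{lem:pair}
We have $F=-(\alpha\partial_\alpha+\alpha'\partial_{\alpha'})H$. Every derivative of $F$ of order $n$ is bounded by $K_nd^{(n+1)/2}$ on $J^2$.
\end{lemma}

\begin{proof}
Write $p,p'$ for the two densities, $\bar p=(p+p')/2$, $\ell=\log(p/\bar p)$ and $\ell'=\log(p'/\bar p)$. Then
\[
\alpha\partial_\alpha H=-\frac12\int\ell\,\alpha\partial_\alpha p=\frac14\int\ell\,\A p,
\]
and likewise for $\alpha'$. Add \eqref{eq:identity} for the pairs $(p,\bar p)$ and $(p',\bar p)$, and integrate. Since $\int\A\bar p=0$,
\[
-(\alpha\partial_\alpha+\alpha'\partial_{\alpha'})H=\frac14\int\big(p|\nabla\ell|^2+p'|\nabla\ell'|^2\big)=F .
\]

Next, $u^iv^j|\partial_u^i\partial_v^j\Phi|\le K_{ij}\sqrt{uv}$ whenever $i+j\ge1$. For $i+j=1$ this follows from $\log(1+y^2)\le y$. For $i,j\ge1$ the left side is a constant times $u^iv^j/(u+v)^{i+j-1}$. For $i\ge2$ and $j=0$ it is a constant times $u[1-(u/(u+v))^{i-1}]$. Both are at most a constant times $uv/(u+v)$, and the remaining case is symmetric.

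By the chain rule, a derivative of $H$ of order $n\ge1$ is therefore bounded by finitely many terms $K\int\sqrt{pp'}\,|YY'|$. Here $Y$ is a product of ratios $\lambda_j$ at $\alpha$, $Y'$ is such a product at $\alpha'$, and the orders sum to $n$. Cauchy--Schwarz, H\"older's inequality and Lemma~\ref{lem:der} bound each term by $Kd^{n/2}$. The claim for $F$ follows.
\end{proof}

\ratethm*

\begin{proof}
(a) Take $b=1-\beta$, and let $\hat\alpha$ be $(|Z|^2/d-1)/(C-1)$ clipped to $[0,1]$. By \eqref{eq:shell}, $\E|X|^2\le(C+\sqrt\kappa)d$. The three terms in \eqref{eq:energy} are orthogonal, so at every level
\[
\E_\alpha(\hat\alpha-\alpha)^2\le\delta^2:=\frac1d\Big(1+\frac{\kappa+C+\sqrt\kappa+2}{(C-1)^2}\Big).
\]
The two parts of Lemma~\ref{lem:L} now give
\begin{equation}\label{eq:center}
\|L-\tfrac12\log d\|_2\le K+\log(1/\alpha).
\end{equation}
Hence $D(\alpha)\le K\sqrt d$ by \eqref{eq:cov}. Lemma~\ref{lem:clip} with $\tilde f=f$ proves (a). For an arbitrary field $\tilde f$, the same lemma gives
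\begin{equation}\label{eq:reduce}
G_d\le K+3\,\E|\eta_\alpha-\sigma\tilde f|^2 .
\end{equation}

(b) Let $k(\alpha)=\E_\alpha[L-\frac12\log d]$. By the Leibniz rule, for $n\ge1$,
\[
k^{(n)}(\alpha)=\E_\alpha\big[\lambda_n(L-\tfrac12\log d)\big]+\sum_{j=1}^n\binom nj\E_\alpha\big[\lambda_{n-j}\,\partial_\alpha^j\log p_\alpha\big],
\]
where $\lambda_0=1$. Each $\partial_\alpha^j\log p_\alpha$ is a combination of products of the $\lambda_i$ whose orders sum to $j$. Lemma~\ref{lem:der} and \eqref{eq:center} thus give $|k^{(n)}|\le K_nd^{n/2}$ on $J$ for all $n\ge0$.

Put $F_0=1+\alpha k'$. Since $k'=\int\log(p_\alpha/q)\,\partial_\alpha p_\alpha$, inequality \eqref{eq:key} shows that $F_0\ge0$ and $D\le2F_0$. Integration by parts and $|k|\le K$ give $\int_JF_0\le K$. Also $|F_0^{(n)}|\le K_nd^{(n+1)/2}$.

Divide $J$ into $\lceil d^{1/2+\gamma}\rceil$ intervals of equal length $w$, so that $\frac14d^{-1/2-\gamma}\le w\le d^{-1/2-\gamma}$. Each has probability at most $Bw+1/T\le(B+4)w$ under the schedule. Applying Lemma~\ref{lem:box} on each interval gives
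\[
\E D(\alpha)\le K\int_JF_0+Kw^nd^{(n+1)/2}\le K+Kd^{1/2-n\gamma}.
\]
Choose $n\ge1/(2\gamma)$ and use \eqref{eq:reduce} with $\tilde f=f$.

(c) By (b), we may assume that $2\le T<d^{1/2+\gamma}$. Given two levels, the test that selects the one closer to $\hat\alpha$ errs with probability at most $r=4\delta^2/(\alpha-\alpha')^2$. Since $r\ge1/d$, Fano's inequality gives
\begin{equation}\label{eq:fano}
H(\alpha,\alpha')\le2r\log(ed)\le\frac{K\log(ed)}{d(\alpha-\alpha')^2}.
\end{equation}

Let $\Delta=1/(BT)$ and $\Omega=\{(\alpha,\alpha')\in J^2:\alpha-\alpha'\ge\Delta/2\}$. Substitute $\alpha'=\rho\alpha$, with Jacobian $\alpha$. On $\Omega$ we have $\beta/(1-\beta)\le\rho\le1-\Delta/2$. Lemma~\ref{lem:pair} gives $F(\alpha,\rho\alpha)=-\alpha\frac d{d\alpha}H(\alpha,\rho\alpha)$. As $F,H\ge0$ and $\alpha\le1/\alpha$,
\[
\int_{\beta/\rho}^{1-\beta}\alpha F(\alpha,\rho\alpha)\,d\alpha\le H(\beta/\rho,\beta)\le\frac{K\log(ed)}{d(1-\rho)^2},
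\]
where the last step is \eqref{eq:fano}. Integrating in $\rho$ yields $\int_\Omega F\le KT\log(ed)/d$.

Order the levels decreasingly. Choose intervals $Q_i\subset J$ containing $\alpha_i$, of length $w=d^{-1/2-\gamma}/(4B)\le\Delta/4$. The squares $Q_i\times Q_j$ with $i<j$ are disjoint and lie in $\Omega$. By \eqref{eq:pairs} and Lemmas~\ref{lem:box} and~\ref{lem:pair},
\[
\Gamma\le\frac KT\Big(\frac{T\log(ed)}{w^2d}+T^2w^nd^{(n+1)/2}\Big)\le K\big(d^{2\gamma}\log(ed)+d^{1+\gamma-n\gamma}\big).
\]
For $n\ge1+1/\gamma$, this is at most $Kd^{3\gamma}$. The field $\tilde f(Z)=-\E[s_\alpha(Z)\mid Z]$ satisfies $\E|\eta_\alpha-\sigma\tilde f|^2\le\Gamma$, so \eqref{eq:reduce} proves (c).
\end{proof}

\subsection{Lower bounds on the rate}

We use three standard facts.

\emph{Continuity of information.} Let $t$ be a fair bit and $\Prob(Y\ne Y')\le r\le1/2$. Then $|I(t;Y)-I(t;Y')|\le\omega(r):=h_2(r)+r\log2$, where $h_2$ is the binary entropy. This follows by conditioning on $\mathbf 1\{Y\ne Y'\}$.

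\emph{The I-MMSE identity}~\cite{gsv}. For a scalar input of finite variance in Gaussian noise, the derivative of the mutual information with respect to the signal-to-noise ratio is half the minimum mean squared error. For a symmetric binary input, this derivative is continuous and positive.

\emph{Local asymptotic normality}~\cite[Theorem~7.2, Lemma~7.6, Example~6.7]{vdv}. Suppose a family $\mu_\alpha$ has positive densities that are smooth in $\alpha$, and a continuous Fisher information equal to $\mathcal I$ at $1/2$. Let $\sqrt d(\alpha_d-\frac12)\to u$ and $\sqrt d(\alpha_d'-\frac12)\to u'$. Under $\mu_{\alpha_d}^{\otimes d}$, the log-likelihood ratio of $\mu_{\alpha_d'}^{\otimes d}$ to $\mu_{\alpha_d}^{\otimes d}$ converges in law to $\mathcal N(-v/2,v)$, where $v=(u-u')^2\mathcal I$.

\lowerthm*

\begin{proof}[Proof of (a)]
We construct data for which the information that $Z$ carries about a two-valued timestep changes by a constant across a window of width $O(d^{-1/2})$. Lemma~\ref{lem:pair} turns this into a large gap.

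\emph{Step 1: the code.} Let $\xi$ be uniform on $\{\pm\sqrt C\}$ and $y=\sqrt\alpha\,\xi+\sigma\epsilon_1$. Write $\mu_\alpha$ for the law of $(\xi,y)$, $\nu_\alpha$ for the density of $y$, and $i(\alpha)=I(\xi;y)$. By I-MMSE, $i'\ge c_0>0$ near $1/2$.

Draw a list $\mathcal C$ of $N=\lceil e^{d\,i(1/2)}\rceil$ independent uniform points of the cube, and let $X$ be a uniformly chosen entry. After averaging over $\mathcal C$, the pair $(X,Z)$ has law $\mu_\alpha^{\otimes d}$. Define
\[
\iota(x,z)=\log\frac{\varphi_\alpha(z\mid x)}{\nu_\alpha^{\otimes d}(z)} .
\]
Then $\iota(X,Z)$ is a sum of $d$ independent terms of mean $i(\alpha)$. Each term is at most $\log2$, and \eqref{eq:exp} applies to its negative, so its variance is at most $3$.

For a constant $A\ge3$ to be chosen, set
\[
\alpha_\pm=\tfrac12\pm Ad^{-1/2},\qquad\rho=1-d^{-1/2},\qquad w=c_0A\sqrt d/4 .
\]
For large $d$, we have $d\,i(\alpha)\ge\log N+2w$ at the levels $\alpha_+,\rho\alpha_+$, and $d\,i(\alpha)\le\log N-2w$ at the levels $\alpha_-,\rho\alpha_-$. Chebyshev's inequality gives
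\[
\Prob\big(|\iota(X,Z)-d\,i(\alpha)|\ge w\big)\le r_A:=48/(c_0A)^2 .
\]
Let a fair bit $t$ select the level $\alpha$ or $\rho\alpha$. For a fixed list, put $\Psi(\alpha)=\log2-H(\alpha,\rho\alpha)$. Then $\E_{\mathcal C}\Psi(\alpha)=I(t;Z,\mathcal C)$. We write $\operatorname{JS}$ for the Jensen--Shannon divergence, that is, the information between a fair bit and a sample from the law it selects.

\emph{Step 2: above the threshold.} Decode $Z$ to the entry $x$ that maximizes $\langle x,Z\rangle$. This rule does not use $t$, and it maximizes $\iota(x,Z)$ at both levels. An error requires either $\iota(X,Z)\le\log N+w$, or $\iota(X',Z)>\log N+w$ for another entry $X'$. Since $\E e^{\iota(X',Z)}=1$, the error probability at $\alpha_+$ and $\rho\alpha_+$ is at most $r_A+e^{-w}$. Data processing and continuity of information give
\[
\E_{\mathcal C}\Psi(\alpha_+)\ge\operatorname{JS}(\mu_{\alpha_+}^{\otimes d},\mu_{\rho\alpha_+}^{\otimes d})-\omega(r_A+e^{-w}).
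\]

\emph{Step 3: below the threshold.} Let $\alpha\in\{\alpha_-,\rho\alpha_-\}$. Split the sum
\[
\frac{p_\alpha(z)}{\nu_\alpha^{\otimes d}(z)}=\frac1N\sum_{x\in\mathcal C}e^{\iota(x,z)},
\]
whose mean is one, according to whether $\iota(x,z)\le\log N-w$. For each $z$, the first part has variance at most $e^{-w}$. The second part has expected integral at most $r_A$ against $\nu_\alpha^{\otimes d}$. Hence $\E_{\mathcal C}\operatorname{TV}(p_\alpha,\nu_\alpha^{\otimes d})\le r_A+e^{-w/2}$. Given $(t,\mathcal C)$, couple $Z$ maximally with a sample from the corresponding product law. Continuity of information gives
\[
\E_{\mathcal C}\Psi(\alpha_-)\le\operatorname{JS}(\nu_{\alpha_-}^{\otimes d},\nu_{\rho\alpha_-}^{\otimes d})+\omega(r_A+e^{-w/2}).
\]

\emph{Step 4: the limits differ.} Both $\mu_\alpha$ and $\nu_\alpha$ have smooth positive densities with Gaussian tails and polynomially bounded scores, so local asymptotic normality applies. Their Fisher informations at $1/2$ satisfy $\mathcal I_\mu>\mathcal I_\nu$. Indeed, the score of $\nu_\alpha$ is the conditional expectation given $y$ of the score of $\mu_\alpha$. The latter is a function of $y$ plus a nonzero multiple of $\xi y$, so it is not determined by $y$.

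For two equivalent laws with likelihood ratio $\Lambda$, we have $\operatorname{JS}=\log2-\E\Phi(1,\Lambda)$. The bound $0\le\Phi(1,\Lambda)\le\sqrt\Lambda$ gives uniform integrability. Since $\sqrt d(\alpha_\pm-\rho\alpha_\pm)\to1/2$, the divergences in Steps~2 and~3 converge to $j(\mathcal I_\mu)$ and $j(\mathcal I_\nu)$, where
\[
j(\mathcal I)=\operatorname{JS}\big(\mathcal N(0,1),\mathcal N(\sqrt{\mathcal I}/2,1)\big).
\]
These limits do not depend on $A$, and $j$ is strictly increasing by I-MMSE. Fix $A$ so large that $r_A<1/2$ and $\omega(r_A)<(j(\mathcal I_\mu)-j(\mathcal I_\nu))/4$. For all large $d$, some list $\mathcal C$ then satisfies $\Psi(\alpha_+)-\Psi(\alpha_-)\ge c$.

\emph{Step 5: the gap.} Fix this list. By the mean value theorem, $\Psi'(\alpha_1)\ge c\sqrt d$ for some $\alpha_1\in[\alpha_-,\alpha_+]$. Use the uniform schedule on $\alpha_1$ and $\alpha_2=\rho\alpha_1$. Equation~\eqref{eq:pairs} and Lemma~\ref{lem:pair} give
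\[
\Gamma=2F(\alpha_1,\alpha_2)=2\alpha_1\Psi'(\alpha_1)\ge c\sqrt d .
\]
Let $\sigma_i=\sqrt{1-\alpha_i}$, so that $\sigma_1<\sigma_2$. Every field satisfies $\E|\eta_\alpha-\sigma\tilde f|^2\ge\sigma_1^2\Gamma$, which is the second claim. For the first, write $\eta_\alpha=-\sigma_1s_\alpha-(\sigma-\sigma_1)s_\alpha$ and subtract conditional expectations given $Z$:
\[
\sqrt{G_d}\ge\sigma_1\sqrt\Gamma-(\sigma_2-\sigma_1)\|s_\alpha(Z)\|_2\ge c\,d^{1/4}-K .
\]
Here we used $\sigma_2-\sigma_1=O(d^{-1/2})$ and $\|s_\alpha(Z)\|_2\le\sqrt d/\sigma_1$.
\end{proof}

\begin{proof}[Proof of (b)]
Now $p_\alpha$ is Gaussian, and $\operatorname{KL}(p_\alpha\|p_{\alpha'})\le Kd(\alpha-\alpha')^2$ on $J$. Divide $[0,1]$ into bins of length $h=1/\lceil A\sqrt d\rceil$. For a large constant $A$, Pinsker's inequality gives $\operatorname{TV}(p_\alpha,p_{\alpha'})\le1/4$ whenever $\alpha,\alpha'\in J$ share a bin. Draw $\alpha$ from the schedule, and draw $\alpha'$ afresh from the schedule conditioned on the bin of $\alpha$. The two levels have the same law, so \eqref{eq:gap} yields
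\[
G_d\ge\frac14\,\E\int\min\{p_\alpha,p_{\alpha'}\}\,|\eta_\alpha-\eta_{\alpha'}|^2 .
\]
Let $z_\perp$ be the component of $z$ orthogonal to $X$. The corresponding component of $\eta_\alpha(z)$ is $z_\perp/\sqrt{1-\alpha}$, so $|\eta_\alpha-\eta_{\alpha'}|\ge|z_\perp|\,|\alpha-\alpha'|/2$. For large $d$, the set $\{|z_\perp|^2\ge\beta d/2\}$ has mass at least $3/4$ under $p_\alpha$, and thus at least $1/2$ under $\min\{p_\alpha,p_{\alpha'}\}$. It follows that
\[
G_d\ge\frac{\beta d}{64}\,\E(\alpha-\alpha')^2 .
\]
Bins of probability at least $h/2$ carry at least half of the schedule's mass. For $\alpha$ in such a bin and large $d$,
\[
\Prob\Big(|\alpha'-\alpha|\le\frac h{16B}\;\Big|\;\alpha\Big)\le\frac{h/8+1/T}{h/2}\le\frac12 .
\]
Therefore $\E(\alpha-\alpha')^2\ge h^2/(1024B^2)$, and $G_d\ge c$.
\end{proof}

\end{document}
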